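# A Square-Root Law for Aggregate Suppression under Anonymous Poisson Traffic

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A search engine can conceal the size of its corpus by deleting documents, but then nobody sees them. Zhang, Zhang and Das proposed hiding documents at run time instead, and gave defenses against restricted classes of attacks. We determine how much run-time hiding can gain over deletion when the adversary is arbitrary and its requests mix anonymously with a Poisson workload of known rates.

The task is to make a corpus of $n$ documents indistinguishable from a random subset of $n/\gamma$ of them, where $\gamma\ge2$. Suppose that each document matches $\Theta(\lambda)$ user requests in expectation and ranks in the top $k$ for $\Theta(\lambda)$ of them. Suppose also that $\lambda,\gamma,k$, the matches per query and the traffic per document are at most a small power of $n$. Then the number of times that each document can safely be shown has threshold

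$$\Theta\!\left(\frac1\gamma\sqrt{\frac{\lambda}{\log^3 n}}\right).$$

Below the threshold, a new defense withstands any number of adaptive queries. Above it, one attack defeats every document-hiding defense, including stateful and randomized ones. The results are asymptotic, and the constants are large.

**Keywords:** aggregate suppression, search engines, corpus size estimation, covert probing

## 1. INTRODUCTION

**Aggregate Suppression:** A keyword interface reveals more than its individual answers. By sampling queries, an outsider can estimate COUNT and SUM aggregates over the corpus [3, 4, 20]. The owner can prevent this by deleting random documents until the corpus has a standard size.

Zhang, Zhang and Das [21] rejected deletion because the deleted documents reach no user. Their algorithms AS-SIMPLE and AS-ARBI withhold documents from selected answers, according to the query history. Their suppression guarantee is a birthday-type bound for a class of sampling attacks. They left open what can be done against adversaries outside their attack classes.

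This raises the basic question about the approach: against arbitrary adversaries, can run-time hiding do better than deletion, and by how much?

**Technical Challenge:** The engine serves real users and the adversary through the same anonymous interface. A defense must show additional documents to the former without letting the latter count them. An attack, in turn, has no fixed query–document graph to measure. The engine may notice that a document is being investigated and change how it treats that document.

**Outline of Technical Results:** We model the users as a Poisson workload whose rates are known to both sides. Let $\lambda_X$ be the expected number of user requests that match document $X$. The actual number fluctuates by about $\sqrt{\lambda_X}$, and both of our algorithms exploit this fact.

Our defense, AS-MOMENT, always serves a core of documents and shows the others with small random probabilities. It locks a non-core document when its traffic exceeds the normal fluctuation. The probabilities are chosen so that the observations available before locking have almost the same law for every corpus size.

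Our attack, COVERT-EST, adds traffic to a few documents, in amounts that also arise by chance in a large corpus. The engine may react to this traffic. The attack therefore probes at several intensities and extrapolates to intensity zero. We prove that the extrapolation is accurate for every engine.

The two bounds meet under the assumptions in the abstract. Suppose each document must be shown $s\ge1$ times, with probability $0.99$, when there is no attack. Put

$$h=\left(\frac{\lambda}{\gamma^2s^2}\right)^{1/3}.$$

Let $B$ bound the parameters that the abstract requires to be small. For absolute constants $\kappa$ and $C$, Theorem 6.1 gives the following.

| Range | Queries needed to defeat the best defense |
|---|---|
| $h\le \min\{C\log B,\kappa\log n\}$ | at most $B^{O(1)}$ |
| $C\log B\le h\le\kappa\log n$ | $2^{\Theta(h)}$ |
| $h\ge C\log n$ | no number suffices |

**Summary of Contributions:**

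- We give a defense that hides the size of a random subcorpus from all adaptive adversaries, even those that know the full corpus from which it was drawn (Theorems 4.3 and 4.4).
- We give an attack that, given enough user traffic, estimates aggregates over the sufficiently exposed documents of any stateful engine and is nearly undetectable (Theorem 5.3).
- We prove that they match up to constant factors in exposure on regular instances (Theorem 6.1).

Sections 2 and 3 give the model and the problem. Sections 4 and 5 develop the two algorithms, and Section 6 combines them. Sections 7 and 8 discuss related work and conclude.

## 2. PRELIMINARIES

### 2.1 System Model

**Corpus:** Let $\Omega$ be a finite set of queries and $\Theta$ a corpus of $n$ documents. A document $X$ matches a set $Q(X)\subseteq\Omega$, which can be computed from its content. Let $\mathrm{Sel}(q)$ be the set of documents matching $q$. Let $K\ge1$ be an upper bound on $|\mathrm{Sel}(q)|$.

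**Workload:** A *request* is a pair $(q,t)\in\Omega\times[0,1]$, consisting of a query and a time. Users issue each query $q$ according to an independent Poisson process of rate $\Lambda(q)\ge0$, regardless of the answers they receive. Write

$$T=\sum_q\Lambda(q),\qquad \lambda_X=\sum_{q\in Q(X)}\Lambda(q).$$

We assume $T>0$, and let $\lambda\ge1$ bound all $\lambda_X$. The user requests form a Poisson process $\Pi$ with intensity $\nu=\Lambda\otimes dt$.

**Search Engine:** An *engine* answers $(q,t)$ with at most $k$ distinct matching documents from its corpus. The answer may be any measurable function of a private random seed and the requests so far. The engine is not told who sent a request. A *defense* assigns an engine to each corpus. AS-SIMPLE and AS-ARBI are defenses in this sense.

The *log* consists of the seed and all requests, without their senders. It determines all answers. The *exposure* $N_X$ is the number of answers in the log that contain $X$.

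The undefended engine returns the top $k$ matches under a fixed order for each query. This order does not depend on which other documents are present. Let $\rho_X\le\lambda_X$ be the total rate of the queries for which the undefended engine returns $X$.

### 2.2 Facts about Poisson Traffic

We use four standard facts; see [2, 12]. Throughout, $\log$ has base 2.

**(P1) Mecke formula.** For nonnegative or integrable $F$,

$$\mathbb E\sum_{\xi\in\Pi}F(\xi,\Pi)=\int \mathbb E F(\xi,\Pi\cup\{\xi\})\,\nu(d\xi).$$

The analogous formula, with a double integral, holds for ordered pairs of distinct points.

**(P2) Superposition.** Add to $\Pi$ an independent Poisson process of intensity $v\nu$ on a set $E$. The law of the union has density $(1+v)^{|\Pi\cap E|}e^{-v\nu(E)}$ with respect to the law of $\Pi$. Given the union, its points in $E$ are added points independently with probability $v/(1+v)$.

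**(P3) Maximal Bernstein inequality.** Let $R(t)$ be a Poisson counting process of rate $\mu$. For $J>0$ and either sign,

$$\Pr\Big\{\sup_{t\le1}\pm(R(t)-\mu t)\ge\sqrt{2\mu J}+J\Big\}\le e^{-J}.$$

**(P4) Isometry.** The integral of a predictable, square-integrable function $j$ against $\Pi-\nu$ has mean zero and variance $\mathbb E\int j^2\,d\nu$.

## 3. PROBLEM DEFINITION

### 3.1 Objective of Aggregate Suppression

As in the running example of [21], we compare a corpus with its random subsets. Let $\Theta_r$ be a uniformly random $r$-element subset of $\Theta$. Fix $\gamma>1$ such that $n/\gamma$ is an integer.

An adversary chooses queries and their times adaptively, with unlimited computation. It may know $\Theta$, $\Lambda$ and the defense. It is not given the subset, the seed or the users' requests. Its *view* consists of its own coins, requests and answers, including document contents.

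**Definition 1.** A defense is *$(\gamma,c,\delta)$-suppressing* if, for every adversary making at most $c$ requests and all integers $r,r'\in[n/\gamma,n]$, the views on $\Theta_r$ and $\Theta_{r'}$ have total variation distance at most $\delta$. The value $c=\infty$ allows any finite number of requests.

The expectation of every COUNT or SUM over $\Theta_r$ is proportional to $r$. The definition thus hides the common scale of these aggregates. It does not ask to hide their ratios.

### 3.2 Objective of Utility Preservation

Total exposure leaves little room for improvement over deletion. Consider an adversary that makes one request, drawn from $\nu/T$. By (P1), its expected answer length equals $\mathbb E\sum_XN_X/T$, computed without an adversary. On $\Theta_{n/\gamma}$ this is at most $\sum_{X\in\Theta}\lambda_X/(\gamma T)$. Hence a $(\gamma,1,\delta)$-suppressing defense on $\Theta$ satisfies

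$$\mathbb E\sum_XN_X\le\frac1\gamma\sum_X\lambda_X+\delta Tk.$$

When no query has more than $k$ matches, deletion already attains the first term. What run-time hiding can improve is the exposure of the least-served documents, which is zero under deletion.

**Definition 2.** A defense is *$s$-exposing* if, on $\Theta$ and without an adversary, $\Pr\{N_X\ge s\}\ge0.99$ for every $X\in\Theta$.

### 3.3 Problem Statement

We seek the largest $s$ for which an $s$-exposing defense can be $(\gamma,c,\delta)$-suppressing with small $\delta$.

We allow repeated queries to receive different answers, whereas [21] does not. This is necessary when $c=\infty$. Otherwise, issuing all of $\Omega$ at the end of the period retrieves every document that was ever shown. Our attack applies to both kinds of engine.

## 4. AS-MOMENT

### 4.1 Basic Ideas of AS-MOMENT

An absent document behaves like one that is shown with probability zero. We therefore want two distributions of display probabilities that look alike. One is never zero, and the other is usually zero. Moment matching provides them, as in support-size lower bounds [14, 18]. The nodes below follow the dual polynomial for OR [7, 16].

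**Lemma 4.1.** *Let $\beta\ge6$ and let $J\ge1$ be an integer. There are probability distributions $\pi^+$ on $[1,\beta J^2]$ and $\pi^-$ on $\{0\}\cup[1,\beta J^2]$ whose first $J$ moments agree, and for which $\pi^-(\{0\})\ge1-3/\beta$.*

*Proof.* Take nodes $x_0=1$ and $x_j=\beta j^2$ for $1\le j\le J$. For every polynomial $f$ of degree at most $J$,

$$f(0)=\sum_{j=0}^J\ell_jf(x_j),\qquad \ell_j=\prod_{i\ne j}\frac{x_i}{x_i-x_j}.$$

The sign of $\ell_j$ is $(-1)^j$. For $j\ge1$,

$$|\ell_j|=\frac1{\beta j^2-1}\cdot\frac{2(J!)^2}{(J-j)!(J+j)!}\le\frac2{(\beta-1)j^2}.$$

Thus $\sigma:=\sum_{j\text{ odd}}|\ell_j|\le\pi^2/(4(\beta-1))\le3/\beta$. Move the odd terms to the left of the interpolation identity and divide by $1+\sigma$. Taking $f=1$ shows that both sides are integrals against probability distributions. These are $\pi^-$ and $\pi^+$. ∎

**Lemma 4.2.** *Let $m\ge J$ be an integer and $\alpha=1/(15\beta Jm)$. Draw a label $x$, then toss $m$ independent coins with heads probability $\alpha x$. The laws of the tosses under $x\sim\pi^+$ and $x\sim\pi^-$ have total variation distance at most $e^{-J}$.*

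*Proof.* The probability $\theta=\alpha x$ is at most $\theta_*=J/(15m)$. A given sequence with $j$ heads has probability $\mathbb E[\theta^j(1-\theta)^{m-j}]$. Expand in powers of $\theta$. The terms of degree at most $J$ agree under the two laws. Their $\ell_1$ distance is therefore at most

$$\sum_{i>J}\binom mi(2\theta_*)^i\le\sum_{i>J}\left(\frac{2eJ}{15i}\right)^i\le\sum_{i>J}e^{-i}\le e^{-J}.\qquad∎$$

Two further ideas turn this into a defense. A traffic lock limits how many tosses the adversary sees. A stopping rule switches from $\pi^-$ to $\pi^+$ so as to produce exactly the required number of absent documents.

### 4.2 Algorithm AS-MOMENT

The public parameters are $n$, $\gamma$, a fraction $\eta\in(0,1)$ and an integer $J\ge1$. Set $\beta=6\gamma/\eta$ and $n_0=\lfloor(1-\eta)n/\gamma\rfloor$. For each document, set

$$\Delta_X=\sqrt{2\lambda_XJ}+J,\qquad m_X=\lceil2\Delta_X+1\rceil,\qquad \alpha_X=\frac1{15\beta Jm_X}.$$

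**Algorithm 1: AS-MOMENT**

1. Input a corpus of size $r\in[n/\gamma,n]$.
2. Draw $n-n_0$ labels in sequence. Use $\pi^-$ while fewer than $n-r$ zeros have appeared, and $\pi^+$ afterwards.
3. If $n-r$ zeros appeared, discard them. Otherwise the setup *fails*; replace the list by $r-n_0$ ones.
4. Assign the $r-n_0$ labels and $n_0$ *core* tokens to the documents by a uniformly random bijection.
5. On request $(q,t)$, increment a counter for each matching non-core document $X$. Lock $X$ permanently if its counter exceeds $\lambda_Xt+\Delta_X$.
6. Keep all matching core documents. Keep each matching unlocked non-core document $X$ independently, with probability $\alpha_X$ times its label.
7. Return the top $k$ kept documents, computing any overflow notice from the kept documents alone. Go to 5.

The algorithm needs no knowledge of documents outside its own corpus.

### 4.3 Performance Analysis

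**Privacy Guarantee:**

**Theorem 4.3.** *For every corpus, every Poisson workload and every $c\le\infty$, AS-MOMENT is $(\gamma,c,\delta)$-suppressing with*

$$\delta=4\min\{n,\,cK^2\lambda\}\,e^{-J}+2e^{-\eta n/(6\gamma)}.$$

*Proof.* We couple the view on $\Theta_r$ with the view on $\Theta$ so that they differ with probability at most $\delta/2$. The triangle inequality then gives the theorem. On $\Theta$, all labels come from $\pi^+$. Call this the *reference run*.

*Setup failure.* Failure requires more than $r-n_0\ge\eta n/\gamma$ nonzero labels among $n-n_0$ independent draws from $\pi^-$. Each draw is nonzero with probability at most $\eta/(2\gamma)$. By Chernoff's bound, failure has probability at most $e^{-\eta n/(6\gamma)}$.

*The coupling.* Assign the documents of $\Theta$ uniformly at random to $n_0$ core positions and $n-n_0$ ordered label positions. Independently for each non-core $X$, generate a label from each of $\pi^-$ and $\pi^+$. Give each of the two labels an infinite coin sequence, with heads probability $\alpha_X$ times that label. By Lemma 4.2, we can do this so that the first $m_X$ tosses of the two sequences agree except with probability $e^{-J}$.

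The reference run uses all the $\pi^+$ data. The other run uses the $\pi^-$ data, position by position, until $n-r$ zeros have appeared, and the $\pi^+$ data afterwards. If setup succeeds, the documents not labeled zero form a uniform $r$-subset, labeled as in Algorithm 1. Documents labeled zero are never kept, exactly as if they were absent.

Give both runs the same user requests and the same adversary coins. Use the sequence of $X$ for the adversary's successive requests that match $X$ while it is unlocked. Tosses for user requests affect neither the locks nor the view.

Call a non-core document $X$ *bad* if either of the following holds:

- its two coin sequences differ within the first $m_X$ tosses;
- at some time $t$, fewer than $\lambda_Xt-\Delta_X-1$ user requests have matched it.

Suppose $X$ is not bad and is still unlocked at the adversary's $j$-th matching request, at time $t$. Then

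$$j+\lambda_Xt-\Delta_X-1\le\lambda_Xt+\Delta_X,$$

so $j\le m_X$. By induction on requests, the locks and views in the two runs agree until the adversary issues a query that matches a bad document. By (P3) and a union bound, a bad document exists with probability at most $2ne^{-J}$.

*Bounded adversaries.* Work in the reference run, and fix the assignment to positions and the adversary's coins. Whenever the adversary issues $q$, reveal the generated data of all documents in $\mathrm{Sel}(q)$. Also reveal the user traffic, for the whole period, of every query that these documents match. The revealed data determine the answer and the next request. Everything not yet revealed retains its original distribution.

At most $cK$ documents are revealed. The probability that one has a coin disagreement is at most $cKe^{-J}$.

Call $X$ *watched* once the revealed queries in $Q(X)$ have total rate greater than 1. All revealed queries together have rate at most $cK\lambda$, and each matches at most $K$ documents. So at most $cK^2\lambda$ documents become watched.

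Whether $X$ becomes watched at a step is determined before that step's data are revealed. At that moment, the unrevealed queries in $Q(X)$ have fresh traffic, of total rate in $[\lambda_X-1,\lambda_X]$. By (P3), the conditional probability that $X$ meets the second badness condition is at most $e^{-J}$. Every document matched by the adversary either becomes watched or has $\lambda_X\le1$. In the latter case it cannot meet that condition.

The adversary therefore matches a bad document with probability at most $2cK^2\lambda e^{-J}$. Adding the probability of setup failure to the smaller of the two bounds gives $\delta/2$. ∎

**Utility for Search Users:**

**Theorem 4.4.** *Run AS-MOMENT on $\Theta$ without an adversary. For every $X$ and $s$,*

$$\Pr\{N_X<s\}\le e^{-J}+\Pr\{\mathrm{Poisson}(\alpha_X\rho_X)<s\}.$$

*With or without an adversary, a core document appears whenever the undefended engine would return it.*

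*Proof.* Removing other documents cannot lower the rank of a kept document. This proves the second claim.

For the first, (P3) shows that $X$ is ever locked with probability at most $e^{-J}$. Toss its coins even after a lock, and treat core documents as always tossing heads. Consider the requests for which $X$ is in the undefended top $k$ and its coin shows heads. Given the labels, their number is Poisson with mean at least $\alpha_X\rho_X$. If $X$ is never locked, each of them shows $X$. ∎

For $\lambda_X\ge J$ and $\rho_X=\Theta(\lambda_X)$, the mean $\alpha_X\rho_X$ is $\Theta\big((\eta/\gamma)\sqrt{\lambda_X/J^3}\big)$. An adversary can trigger locks and so reduce the service to the core. Up to rounding, the core has a fraction $1-\eta$ of the size that deletion would retain.

## 5. COVERT-EST

In this section we estimate $\sum_Xw(X)$ over the exposed documents. Here $w(X)\in[0,1]$ is computable from the content of $X$. After scaling, this covers COUNT and bounded nonnegative SUM aggregates with selection conditions.

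### 5.1 Basic Ideas of COVERT-EST

Fix $\varepsilon\in(0,1/2]$, let $L=\lceil\log(2/\varepsilon)\rceil$, and let $H\ge L$ be an integer. Note that $H\ge2$.

**Counting from Future Appearances:** Having seen a document, the attacker can investigate only its future. We use the telescoping device of Alon, Matias and Szegedy [1]. Give an appearance that is followed by $N$ others the weight $\varphi(N+1)-\varphi(N)$. If $\varphi(0)=0$, the weights of $X$ sum to $\varphi(N_X)$.

We need $\varphi$ to approach 1 quickly, and its increments to be estimable from a small sample of appearances. As in [18], we use the Chebyshev polynomial of the first kind, written $\mathrm{Ch}_H$.

**Lemma 5.1.** *For $0<p\le1/4$ there are functions $\varphi:\mathbb N_0\to[0,1]$ and $g:\mathbb N_0\to\mathbb R$ such that $\varphi(0)=0$, $|g|\le25^H/4$, and*

$$\varphi(N)\ge(1-\varepsilon)\min\Big\{1,\frac{NpH}{2L^2}\Big\},\qquad \mathbb E\,g(\mathrm{Bin}(N,p))=\varphi(N+1)-\varphi(N).$$

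*Proof.* Put $b=(L/H)^2\le1$, $y_0=1-p/(2H)$ and $y_*=1/(1+b)$. Define

$$P(y)=\left(\frac{\mathrm{Ch}_H((1+b)y)}{\mathrm{Ch}_H(1+b)}\right)^2=\sum_{j=0}^{2H}P_jy^j,\qquad \varphi(N)=1-P(y_0^N).$$

Then $0\le P\le1$ on $[0,1]$, and $P(1)=1$. Moreover,

$$\mathrm{Ch}_H(1+b)\ge\tfrac12(1+\sqrt b)^H\ge2^{L-1}\ge1/\varepsilon,$$

so $P\le\varepsilon$ on $[0,y_*]$. On $[y_*,1]$ the polynomial $P$ is convex, so there

$$1-P(y)\ge(1-\varepsilon)\frac{1-y}{1-y_*}.$$

Define the real number $N_*$ by $y_0^{N_*}=y_*$. Then $N_*\le2Hb/p=2L^2/(pH)$. For $N\le N_*$, concavity gives $1-y_0^N\ge(N/N_*)(1-y_*)$. This proves the lower bound on $\varphi$.

Next, let $z_j=(1-y_0^j)/p$, which lies in $[0,1]$ for $j\le2H$. Set

$$g(Y)=\sum_jP_j(1-y_0^j)(1-z_j)^Y.$$

The expectation identity follows from $\mathbb E(1-z_j)^{\mathrm{Bin}(N,p)}=y_0^{jN}$. By the Chebyshev recurrence, the absolute coefficients of $\mathrm{Ch}_H((1+b)y)$ sum to at most $5^H$. Hence $|g|\le p\,25^H$. ∎

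**Removing the Effect of Probing:** By (P2), extra traffic multiplies the law of the log by an explicit likelihood factor, whatever the engine does. A signed combination of these factors is close to 1. For $a\in\{H+1,\dots,2H\}$, let

$$\omega_a=\prod_{a'\ne a}\frac{a'}{a'-a},$$

with $a'$ ranging over the same set. These are the Lagrange weights for extrapolation to zero.

**Lemma 5.2.** *We have $\sum_a|\omega_a|\le8^H$. If $R\sim\mathrm{Poisson}(\mu)$, $u>0$, $\mu u^2\le H/1024$ and $v_a=au/(2H)$, then*

$$\mathbb E\Big|\sum_a\omega_a(1+v_a)^Re^{-v_a\mu}-1\Big|\le2^{-H}.$$

*Proof.* We have

$$|\omega_a|=\frac{(2H)!}{H!\,a\,(a-H-1)!\,(2H-a)!}.$$

Using $a\ge H$ and summing gives at most $\binom{2H}H2^{H-1}\le8^H$.

Adjoin $\omega_0=-1$ and $v_0=0$. The product of the likelihood factors for $v$ and $v'$ has expectation $e^{\mu vv'}$. The second moment of the expression in the lemma is therefore

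$$\sum_{i\ge0}\frac{\mu^i}{i!}\Big(\sum_{a\in\{0,H+1,\dots,2H\}}\omega_av_a^i\Big)^2.$$

The inner sum vanishes for $i<H$, by interpolation. For $i\ge H$ its absolute value is at most $8^Hu^i$. Since $i!\ge(i/e)^i$, the second moment is at most

$$64^H\sum_{i\ge H}(e/1024)^i\le2(e/16)^H\le4^{-H}.\qquad∎$$

### 5.2 Algorithm COVERT-EST

For each document, set

$$u_X=\min\Big\{1,\frac1{32}\sqrt{H/\lambda_X}\Big\},\qquad p_X=\frac{u_X}4,$$

$$s_X=\frac{2L^2}{p_XH}=\max\Big\{\frac{8L^2}H,\ 256L^2\sqrt{\frac{\lambda_X}{H^3}}\Big\}.$$

Take $u_X=1$ if $\lambda_X=0$. Let $\varphi_X,g_X$ be the functions of Lemma 5.1 for $p=p_X$.

**Algorithm 2: COVERT-EST**

Run $M=2^{19H}$ copies of the following *probe* concurrently, with independent coins. Output $\widehat A$, defined as $Tk$ times the average of their results.

1. Draw a request $(q,t)$ from $\nu/T$, a uniform position in $\{1,\dots,k\}$, and a uniform level $a\in\{H+1,\dots,2H\}$.
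2. Issue $q$ at time $t$. If the chosen position of the answer is empty, return $z=0$. Otherwise let $X$ be the document there, and put $v=au_X/(2H)$.
3. During $(t,1]$, issue each $q'\in Q(X)$ according to an independent Poisson process of rate $v\Lambda(q')$.
4. Privately mark each request of step 3, independently with probability $p_X(1+v)/v$.
5. Let $Y$ count the marked requests whose answers contain $X$. Return $z=H\omega_aw(X)g_X(Y)$.

Step 4 is valid because $u_X/2\le v\le1$. It makes the fraction of all matching traffic that is inspected the same at every level. By Lemmas 5.1 and 5.2,

$$|z|\le(H/4)\,200^H\le2^{8H}.\tag{1}$$

### 5.3 Performance Analysis

Let $A=\sum_Xw(X)\varphi_X(N_X)$. By Lemma 5.1,

$$(1-\varepsilon)\sum_Xw(X)\min\{1,N_X/s_X\}\ \le\ A\ \le\sum_{X:\,N_X\ge1}w(X).\tag{2}$$

**Theorem 5.3.** *Suppose $T\ge2^{41H}K^2\lambda$. For every engine, COVERT-EST has the following properties.*

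1. *It makes at most $2^{19H}(1+\lambda)$ requests in expectation.*
2. *The laws of the log with and without the attack have total variation distance at most $2^{-H}$.*
3. *In the attacked run, $\mathbb E|\widehat A-A|\le5\cdot2^{-H}Tk$.*

We first analyze one probe. Let $\mathbb E_0$ and $\mathbb E_1$ refer to runs with no probe and with one probe. Write $V=A/(Tk)$, which is a function of the log.

**Lemma 5.4.** *For every engine there are functions $D,Z$ of the log such that, for every bounded function $F$ of the log,*

$$\mathbb E_1F=\mathbb E_0[DF],\qquad \mathbb E_1[zF]=\mathbb E_0[ZF].$$

*They satisfy*

$$\mathbb E_0|Z-V|\le2^{-H},\qquad \mathbb E_0(D-1)^2\le2^HK^2\lambda/T.$$

*Proof.* Let $R_X(t,\tau]$ count the requests in $(t,\tau]$ that match $X$. Let $N_X(t,1]$ count the answers after time $t$ that contain $X$. Write $\psi_X(N)=\varphi_X(N+1)-\varphi_X(N)$. With $v=au_X/(2H)$, put

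$$G_{a,X}(t,\tau)=(1+v)^{R_X(t,\tau]}e^{-v\lambda_X(\tau-t)}.$$

*The identities.* Condition on the engine's seed, the probe's first request $\xi=(q,t)$, its position and level, and the user requests before $t$. This determines the selected document $X$, if there is one. By (P2), the later traffic has density $G_{a,X}(t,1)$ relative to user traffic alone.

Given the whole log, each later request matching $X$ is a marked probe request independently with probability

$$\frac v{1+v}\cdot\frac{p_X(1+v)}v=p_X.$$

The log determines all answers. Thus $Y$ is conditionally $\mathrm{Bin}(N_X(t,1],p_X)$, and $z$ has conditional mean $H\omega_aw(X)\psi_X(N_X(t,1])$.

Average over $\xi$, the position and the level, and apply (P1). Writing $\mathrm{Res}(\xi)$ for the answer to $\xi$, we obtain the identities with

$$D=\frac1H\sum_aD_a,\qquad D_a=\frac1{Tk}\sum_\xi\Big(k-|\mathrm{Res}(\xi)|+\sum_{X\in\mathrm{Res}(\xi)}G_{a,X}(t,1)\Big),$$

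$$Z=\frac1{Tk}\sum_\xi\ \sum_{X\in\mathrm{Res}(\xi)}w(X)\,\psi_X(N_X(t,1])\sum_a\omega_aG_{a,X}(t,1).$$

Here $\xi=(q,t)$ ranges over all requests in the log.

*The bound on $Z$.* If the innermost sum in $Z$ is replaced by 1, the expression telescopes to $V$. Also $|w\psi_X|\le1$. Under $\mathbb E_0$, the answer at time $t$ is independent of the later traffic, and $R_X(t,1]$ is Poisson with mean at most $\lambda_X$. Since $\lambda_Xu_X^2\le H/1024$, (P1) and Lemma 5.2 give $\mathbb E_0|Z-V|\le2^{-H}$.

*The bound on $D$.* By convexity it suffices to treat one level $a$. Write $v_X=au_X/(2H)$. Define $D_a(\tau)$ from the formula for $D_a$ by keeping only requests with $t\le\tau$, replacing $G_{a,X}(t,1)$ by $G_{a,X}(t,\tau)$, and adding $1-\tau$. Then $D_a(0)=1$ and $D_a(1)=D_a$.

A request $(q,\tau)$ makes this process jump by

$$j(q,\tau)=\frac1T+\frac1{Tk}\sum_{X\in\mathrm{Sel}(q)}v_X\sum_{\substack{\xi:\ t<\tau\\X\in\mathrm{Res}(\xi)}}G_{a,X}(t,\tau-).$$

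Between requests the process decreases at rate $\sum_q\Lambda(q)j(q,\tau)$. Hence $D_a-1$ is the integral of the predictable function $j$ against $\Pi-\nu$.

Bound the innermost sum by $U_X$, the same sum taken over all earlier requests that match $X$. This quantity does not depend on the engine. A factor $G_{a,X}$ has mean 1 and second moment at most $e^{v_X^2\lambda_X}$.

Apply (P1) to $U_X^2$. The diagonal terms contribute at most $\lambda_Xe^{v_X^2\lambda_X}$. A pair of requests inserted at times $t<t'$ gives the product

$$(1+v_X)\,G_{a,X}(t,t')\,G_{a,X}(t',\tau-)^2,$$

whose two random factors are independent. The off-diagonal terms therefore contribute at most $2\lambda_X^2e^{v_X^2\lambda_X}$. Consequently

$$v_X^2\,\mathbb E_0U_X^2\le3\lambda\frac H{1024}e^{H/1024}\le\frac{2^H\lambda}4.$$

Minkowski's inequality gives $\|j(q,\tau)\|_2\le2^{H/2}K\sqrt\lambda/T$. Now apply (P4), noting that $\nu$ has total mass $T$. ∎

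The results of different probes need not be independent, because they share an engine. We handle this by absorbing all but one probe into the engine, and using a leave-one-out argument in the style of [6].

*Proof of Theorem 5.3.* Each probe makes at most $1+\lambda$ requests in expectation, which proves part 1.

An engine together with any set of probes is again an engine. Its seed includes the probes' coins, and it simulates their requests internally. The original log and the results of the absorbed probes are functions of the log of this *composite engine*.

By the hypothesis on $T$, Lemma 5.4 gives $\|D-1\|_2\le2^{-20H}$ for every composite engine. Adding the probes one at a time therefore changes the law of the original log by at most $M2^{-20H}=2^{-H}$. This proves part 2.

For part 3, let $z_1,\dots,z_M$ be the probe results and put $S=M^{-1}\sum_iz_i-V$. Let $f(x)$ be $2^Hx$ truncated to $[-1,1]$. Since $|x|\le xf(x)+2^{-H}$, symmetry among the probes gives

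$$\mathbb E|S|\le2^{-H}+\mathbb E[(z_1-V)f(S)].\tag{3}$$

Absorb probes $2,\dots,M$ into the engine. Then $F=f(S-z_1/M)$ is a function of the composite log. By (1), $|F-f(S)|\le2^{-10H}$. Also, $V$ is at most the number of requests divided by $T$, so $\mathbb EV\le2$. Replacing $f(S)$ by $F$ in (3) thus costs at most

$$(2^{8H}+2)2^{-10H}\le2^{-H}.$$

Let $V'$ be the value of $V$ for the composite engine, which omits the answers to absorbed probes. Each omitted answer changes $A$ by at most $k$. Hence

$$\mathbb E|V-V'|\le M(1+\lambda)/T\le2^{-H}.$$

Finally, apply Lemma 5.4 to the composite engine. We have $\mathbb E_0V'^2\le\mathbb E|\Pi|^2/T^2\le2$, so

$$\mathbb E[(z_1-V')F]=\mathbb E_0[(Z-V'D)F]\le\mathbb E_0|Z-V'|+\|V'\|_2\|D-1\|_2\le2\cdot2^{-H}.$$

Together these bounds give $\mathbb E|S|\le5\cdot2^{-H}$. Multiply by $Tk$. ∎

**Consequence for Existing Defenses:** Fix $\varepsilon,k,K,\lambda$ and suppose $T=\Theta(n)$. A sufficiently large constant $H$ makes all $s_X\le1$ and $5\cdot2^{-H}Tk\le\varepsilon n$. For large $n$, Theorem 5.3 and (2) then estimate the aggregate over *all documents shown during the period*, with expected error at most $2\varepsilon n$. The expected number of requests is bounded independently of $n$. This applies in particular to AS-SIMPLE and AS-ARBI when they serve such a workload.

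**Partial Knowledge of the Workload:** Any additional traffic generated independently of $\Pi$ and of the attacker's coins can also be absorbed into the engine. The attacker thus needs only a known Poisson *component* of the traffic, for which lower bounds on the true Poisson rates suffice. Theorem 5.3 then holds with $N_X$ ignoring the additional traffic.

## 6. THE SQUARE-ROOT LAW

Call an instance *regular* if $\lambda/2\le\rho_X\le\lambda_X\le\lambda$ for all $X\in\Theta$. For example, this holds if no query overflows and the rates $\lambda_X$ all lie in $[\lambda/2,\lambda]$.

**Theorem 6.1.** *There are absolute constants $\kappa,C>0$ with the following property. Consider a regular instance with $\gamma\ge2$ and*

$$B:=\max\{\gamma,k,K,\lambda,T/n\}\le n^\kappa.$$

*Let $s\ge1$ and $h=(\lambda/(\gamma s)^2)^{1/3}$.*

1. *If $h\le\kappa\log n$, no $s$-exposing defense is $(\gamma,B^C2^{Ch},1/2)$-suppressing. The same adversary defeats all such defenses.*
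2. *If $h\ge C\log B$, AS-MOMENT can be made $s$-exposing and $(\gamma,2^{\kappa h},2^{-\kappa h}+1/n)$-suppressing.*
3. *If $h\ge C\log n$, AS-MOMENT can be made $s$-exposing and $(\gamma,\infty,1/n)$-suppressing.*

*Proof.* We take $\kappa$ sufficiently small and then $C$ sufficiently large. Note that $B\ge2$, so $n\ge2^{1/\kappa}$.

*Part 1.* Let $r=n/\gamma$. Run COVERT-EST with $w=1$, $\varepsilon=1/8$ and

$$H=\lceil410h+3\log B+128\rceil.$$

Here $L=4$. Since $\sqrt\lambda=\gamma sh^{3/2}$,

$$s_X\le\max\{1,\ 4096\,\gamma s/410^{3/2}\}\le\gamma s/2.$$

Regularity gives $TK\ge\sum_X\lambda_X\ge n\lambda/2$. The hypothesis of Theorem 5.3 therefore holds if $n\ge2^{41H+1}K^3$. This is true for small $\kappa$, because $H=O(h+\log B)$. The same values $T,K,\lambda$ serve for every subset of $\Theta$.

The expected estimation error is at most $5\cdot2^{-H}Tk\le r/400$. On either corpus, $|\widehat A-A|<r/4$ with probability at least $0.99$.

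On $\Theta_r$, (2) gives $A\le r$. Now consider $\Theta$ without an adversary. By Definition 2 and Markov's inequality, with probability at least $0.9$, at least $0.9n$ documents have $N_X\ge s$. This is an event of the log. By Theorem 5.3(2), it has probability at least $0.89$ under attack. On this event, (2) gives

$$A\ge\frac78\cdot0.9n\cdot\frac2\gamma>1.5r.$$

The adversary reports the larger corpus if $\widehat A>1.25r$. It aborts, reporting the smaller corpus, if it would exceed $100\cdot2^{19H}(1+\lambda)$ requests. An abort has probability at most $0.01$. The adversary thus reports the larger corpus with probability at least $0.87$ on $\Theta$, and at most $0.01$ on $\Theta_r$. Its budget is at most $B^C2^{Ch}$.

*Parts 2 and 3.* Take $\eta=1/2$ and $J=\lfloor h/1200\rfloor$. In both cases $5\le J\le\lambda$. Then $\beta=12\gamma$ and $m_X\le7\sqrt{\lambda J}$, so

$$\alpha_X\rho_X\ge\frac1{2520\gamma}\sqrt{\frac\lambda{J^3}}=\frac s{2520}\Big(\frac hJ\Big)^{3/2}\ge16s.$$

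By Theorem 4.4 and the Poisson lower-tail bound, $\Pr\{N_X<s\}\le e^{-5}+e^{-7}<0.01$. The defense is therefore $s$-exposing.

Theorem 4.3 gives

$$\delta\le4\min\{n,cB^3\}e^{-J}+2e^{-n/(12\gamma)}.$$

The last term is at most $1/(2n)$. If $h\ge C\log B$ and $c=2^{\kappa h}$, the first term is at most $2^{-\kappa h}$. If $h\ge C\log n$, it is at most $1/(2n)$ for every $c$. ∎

To read off the threshold, put $s_*=\gamma^{-1}\sqrt{\lambda/\log^3n}$. Against unlimited adversaries, every $s$ with $1\le s\le C^{-3/2}s_*$ is achievable. No $s\ge\max\{1,\kappa^{-3/2}s_*\}$ is achievable.

In particular, take $\gamma=2$ and $s=1$. On the instances of Theorem 6.1, showing each document even once becomes compatible with unlimited suppression when $\lambda$ reaches order $\log^3n$.

## 7. RELATED WORK

**Aggregate Estimation and Suppression:** The estimators of [3, 4, 20] measure an engine that does not react to them. For structured databases, aggregates have been protected by dummy tuples [8] and randomized generalization [10]. The closest work is [21], which introduced run-time document hiding and the comparison of a corpus with its random subsets. We know of no earlier document-hiding defense that serves all documents and resists unlimited adaptive queries. Nor do we know of a matching attack against all stateful defenses.

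**Support Size Estimation:** Moment matching and Chebyshev estimators are established tools for counting unseen elements [14, 18]. Lemmas 4.1, 4.2 and 5.1 adapt them, together with the interpolation nodes of [7, 16]. In those works the samples come from a fixed source. Here the source sees the investigation and can respond to it.

**Covert and Intrusive Probing:** Soltani et al. [15] prove a square-root law for inserting packets into one Poisson stream. That law is the origin of our factor $\sqrt\lambda$. Our attack may exceed the single-stream limit on the few documents that it probes, and must then correct for the engine's reaction. Baccelli et al. [5] identify the recovery of unperturbed behavior from intrusive probes as a central difficulty in network measurement. Expansions of Poisson functionals in the intensity are studied in [13]. Extrapolation to zero perturbation is Richardson's classical method, also used in quantum error mitigation [17].

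**Robust Auditing:** Audits have been protected against manipulation by restricting the audited model class [19], and by private information retrieval with the provider's participation [9]. Online-erasure testing [11] gives the oracle a limited budget of changes. Theorem 5.3 needs none of these assumptions. It relies instead on anonymous user traffic.

## 8. CONCLUSIONS

For regular instances with known Poisson traffic and parameters at most a small power of $n$, we determined what run-time hiding gains over deletion. Documents that deletion would remove can be shown on the order of $\gamma^{-1}\sqrt{\lambda/\log^3n}$ times each, with security against every adversary. A sufficiently large constant multiple of this exposure lets one attack defeat every defense.

The constants, especially those of the attack, are far from practical, and we report no experiments. The defense needs accurate traffic rates. The threshold remains open for bursty traffic, for queries that match a large part of the corpus, and for engines that may insert dummy documents.
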